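# Federated Learning in Large-Scale Cellular Networks: Minimax Spatial Convergence with Digital Transmission

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Li, Lau, Gong and Huang gave a bound of order $(L\Delta+\sigma^2/(1+\bar K))/\sqrt N$ for the spatially averaged squared gradient norm of *federated edge learning* (FEEL) with digital transmission. Here $N$ is the number of rounds, $\bar K$ the mean number of successful devices, $L$ the smoothness constant, $\Delta$ the initial loss gap and $\sigma^2$ the gradient variance. We determine the minimax value of this metric, up to universal constants, for every joint law of the numbers of uploads in the $N$ rounds. The setting is smooth nonconvex learning in unrestricted dimension, with fresh unbiased gradients whose noise is independent of the network. For their interference-limited Poisson network with Rayleigh fading and low mobility, the value is of order $L\Delta/N+\min\{L\Delta,\sqrt{L\Delta\sigma^2/(N(1+\bar K))}\}$, uniformly in all network parameters. The proof does not treat decoding events as independent, an approximation under which the earlier bound can fail. The same rate holds for every mobility model once $\bar K\ge200\log N$. We also obtain tight rates for high mobility, and locate the decoding threshold at which a dense network with fixed device positions loses the $N^{-1/2}$ rate.

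## I. Introduction

In FEEL, a *base station* (BS) trains a model from gradients uploaded by nearby devices. Interference decides which uploads are decoded, so the amount of training information varies between cells and between rounds. Stochastic geometry has been used to study this effect in [1]–[3].

The closest work is that of Lin et al. [1], who average the learning performance over the randomness of a typical cell. Their main result [1, Theorem 1] concerns digital transmission with low mobility. It bounds the averaged squared gradient norm of *stochastic gradient descent* (SGD) by

$$\frac{2L\Delta+\sigma^2\phi(\bar K)}{\sqrt N},\tag{1}$$

where $\phi(\bar K)$ is the mean reciprocal of a Poisson variable of mean $\bar K$, conditioned to be positive. (We have restored the factor $2L$, which is omitted there.) The first term of (1) does not improve with the network, and no converse is given. The derivation also takes the number of successful devices to be Poisson, as does later work [4]. That number is not Poisson, because decoding events are coupled through interference [5].

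For a fixed budget of gradients, the optimal rate follows from the upper bound of Ghadimi and Lan [6] and the lower bounds of Carmon et al. [7] and Arjevani et al. [8]. Tyurin and Richtárik [9] and Tyurin [10] extend it to heterogeneous and time-varying arrivals of gradients, with lower bounds for zero-respecting methods. Random arrivals are handled in [10] by conditioning, so the hard task depends on the realization. Spatial convergence is different: one task is fixed, and its error is averaged over all realizations. We show that averaging the optimal fixed-budget rates can overestimate the answer by an unbounded factor. Random horizons have been studied in online learning [11], and Hinder and Jiang [12] combine instances for many budgets to obtain asymptotic lower bounds.

The findings, under the assumptions of Section II, are as follows.

- **General participation:** For every joint law of the upload counts, the minimax spatial error is within universal constants of an explicit variational quantity (Theorem 1). When the count is constant over rounds, this becomes a closed formula involving two independent cells.
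- **Low mobility:** In the setting of [1, Theorem 1], with the exact law of the decoding events, the optimal rate depends on the network only through $\bar K$ (Theorem 2). It is at most a constant times (1), and is smaller by an unbounded factor as $N$ and $\bar K$ grow.
- **Other mobility models:** The same rate holds under any temporal dependence, up to an additive term exponentially small in $\bar K$ (Theorem 3). For fixed positions and refreshed channels, we give a condition under which this term can be removed, and show that in general it cannot (Theorem 4).

Section II gives the models. Section III treats general participation, and Section IV applies the result to the cellular network. Proofs are in the appendices.

## II. Models and Metrics

### A. Network Topology Model

The typical BS is at the origin, and devices form a *Poisson point process* (PPP) of density $\lambda$. As in [1], the devices within distance $R$ take part in learning, while all devices interfere. The map $X\mapsto\pi\lambda|X|^2$ turns the positions into a unit-rate PPP $\Phi=\{t_1<t_2<\cdots\}$ on $(0,\infty)$. Device $i$ is in the cell if $t_i\le m:=\pi\lambda R^2$.

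### B. Federated Learning Model

Fix $L,\Delta,\sigma>0$ and put $\rho=\sigma^2/(L\Delta)$. A *task* consists of a loss $F:\mathbb R^S\to\mathbb R$ and a gradient estimator $g$ satisfying the following assumptions.

**Assumption 1 (Lower Bound).** $F(0)-\inf F\le\Delta$.

**Assumption 2 (Smoothness).** $\nabla F$ is $L$-Lipschitz.

**Assumption 3 (Variance Bound).** An upload at model $w$ equals $g(w,\xi)$, with $\mathsf E g(w,\xi)=\nabla F(w)$ and $\mathsf E\|g(w,\xi)-\nabla F(w)\|^2\le\sigma^2$. The seeds $\xi$ are i.i.d. over devices and rounds, and independent of the network.

In round $n\le N$, the BS broadcasts $w^{(n)}$ and receives $K^{(n)}$ uploads at that model. An *algorithm* is any measurable, possibly randomized, rule for choosing $w^{(n)}$ from earlier uploads. It may use $L,\Delta,\sigma,N$ and the law of the counts.

### C. Uplink Transmission Model

Let $\alpha>2$ be the path-loss exponent and $\gamma=\alpha/2$. Each device independently picks one of $M$ sub-carriers uniformly. Device $i$ is received with power proportional to $G_it_i^{-\gamma}$, where the $G_i$ are independent unit exponentials. Noise is neglected. A device succeeds if its *signal-to-interference ratio* (SIR) on its sub-carrier is at least $\theta>0$. The number $K$ of successful devices in the cell has mean [1]

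$$\bar K=\Lambda(1-e^{-m/\Lambda}),\qquad \Lambda=\frac{M\theta^{-1/\gamma}}{c_\gamma},\qquad c_\gamma=\int_0^\infty\frac{dx}{1+x^\gamma}=\frac{\pi/\gamma}{\sin(\pi/\gamma)}.$$

In particular, $\bar K\le\min\{m,\Lambda\}$.

A *mobility model* is any joint law of $K^{(1)},\dots,K^{(N)}$ under which each $K^{(n)}$ is distributed as $K$. Three cases are singled out.

- *Low mobility*, as in [1]: $K^{(1)}=\cdots=K^{(N)}$.
- *High mobility*, as in [1]: the counts are independent.
- *Fixed positions*: $\Phi$ is drawn once, while fading and hopping are redrawn independently in each round.

### D. Learning Performance Metrics

Let $\mathcal J=\{n:K^{(n)}\ge1\}$ be the set of effective rounds, and put $N_{\rm e}=|\mathcal J|$ and $W=\sum_nK^{(n)}$. Write $\mathsf P_+$ and $\mathsf E_+$ for probability and expectation given $N_{\rm e}\ge1$. Given the network, let $J$ be uniform on $\mathcal J$ and independent of everything else. The spatial error studied in [1] is

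$$\mathcal E=\mathsf E_+\Big[\frac1{N_{\rm e}}\sum_{n\in\mathcal J}\|\nabla F(w^{(n)})\|^2\Big]=\mathsf E_+\|\nabla F(w^{(J)})\|^2 .$$

Its dimension-free minimax value is

$$\mathcal E^\star=\sup_S\ \inf_{\text{algorithms}}\ \sup_{\text{tasks}}\ \mathcal E .$$

Unless stated otherwise, $c$ and $C$ are positive universal constants, and $\asymp$ means equality up to such constants.

## III. Spatial Convergence for General Participation

In this section the counts have any law on $\{0,1,\dots\}^N$ with $\mathsf P(N_{\rm e}\ge1)>0$. A round can supply at most one batch of sequential progress. We therefore measure the progress available before round $J$, at batch size $b\in(0,\infty]$, by

$$\Pi(b)=\sum_{n<J}\min\{1,K^{(n)}/b\}.$$

Call $0<b_1\le b_2\le\cdots\le\infty$ a *schedule* if $\sum_j1/b_j\le1/\rho$. Define its *value*, and the optimal value, by

$$\eta(\mathbf b)=\sup_{j\ge1}\frac{\mathsf P_+(\Pi(b_j)<j)}{j},\qquad \omega=\inf_{\text{schedules }\mathbf b}\eta(\mathbf b)\le1 .$$

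A schedule defines the following algorithm.

1. Draw $U$ uniformly from $(1/2,1]$ and set $x_1=0$.
2. Divide the rounds into epochs. Epoch $j$ ends with the round in which the number of uploads received during that epoch reaches $b_j$.
3. Broadcast $x_{\lceil Uj\rceil}$ throughout epoch $j$.
4. If $\lceil Uj\rceil=i$ and $\lceil U(j+1)\rceil=i+1$, set $x_{i+1}=x_i-\bar g/L$ at the end of epoch $j$. Here $\bar g$ is the mean of the first $\lceil b_i\rceil$ uploads of that epoch.

Step 4 is possible because $i\le j$. Waiting for a batch to fill is the idea of Rennala SGD [9]. The random factor $U$ prevents any one iterate from carrying much weight in the spatial average.

**Theorem 1 (Minimax Spatial Convergence).** *Under Assumptions 1–3, for every such law of the counts,*

$$c\,L\Delta\,\omega\le\mathcal E^\star\le24\,L\Delta\,\omega .$$

*The algorithm above has error at most $24L\Delta\,\eta(\mathbf b)$ in every dimension. The lower bound holds even for algorithms that know the whole network realization in advance.*

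*Proof.* See Appendix A. ∎

To evaluate $\omega$, let $Z$ be a positive random variable and $Z'$ an independent copy, and define

$$\Omega(Z)^2=\mathsf E\frac{\rho}{\max\{\rho,Z,Z'\}}=\rho\int_\rho^\infty\frac{\mathsf P(Z\le x)^2}{x^2}\,dx,\qquad Q_Z(x)=\mathsf E\min\{1,x/Z\}.\tag{2}$$

When $Z$ is a function of the network, its law is taken under $\mathsf P_+$.

**Lemma 1 (Evaluation of the Optimal Value).**

*(i) For every law, $\omega\ge\max\{\mathsf E_+[1/N_{\rm e}],\ \Omega(W)/3\}$.*

*(ii) Let $a\ge0$ and $A\ge1$. If $\mathsf P_+(\Pi(b)<j)\le aj+AQ_Z(jb)$ for all integers $j\ge1$ and all finite $b$, then $\omega\le a+2A\,\Omega(Z)$.*

*(iii) Suppose the counts are i.i.d. given a cell state $\mathcal C$. Let $k$ be the largest integer with $\mathsf P(K^{(1)}\ge k\mid K^{(1)}\ge1,\mathcal C)\ge1/2$. Then $\omega\le4\,\mathsf E_+[1/N_{\rm e}]+8\,\Omega(kN_{\rm e})$.*

*Proof.* See Appendix B. ∎

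If all counts equal one variable $K$, take $\mathcal C=K$. Under $\mathsf P_+$ we then have $N_{\rm e}=N$ and $kN_{\rm e}=W=NK$, so (i) and (iii) match.

**Corollary 1 (Two-Cell Formula).** *Suppose $K^{(1)}=\cdots=K^{(N)}=K$, where $K$ has any law with $\mathsf P(K\ge1)>0$. Let $K_1,K_2$ be independent copies of $K$ conditioned to be positive. Then*

$$\mathcal E^\star\asymp\frac{L\Delta}{N}+\Big(\mathsf E\,\frac{L\Delta\sigma^2}{\rho+N(K_1+K_2)}\Big)^{1/2}.$$

**Remark 1 (Comparison with Cell-by-Cell Tuning).** Averaging the optimal fixed-budget rate [6], [8] over cells gives the noise term $L\Delta\,\mathsf E_+\min\{1,\sqrt{\rho/W}\}$. Since $\max\{a,b\}\ge\sqrt{ab}$, the term $L\Delta\,\Omega(W)$ is never larger. Remark 4 gives a network in which their ratio is unbounded.

## IV. Spatial Convergence for the Digital-Transmission Case

We now return to the network of Section II. Assumptions 1–3 remain in force. The next lemma replaces the Poisson law of [1, Lemma 2].

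**Lemma 2 (Number of Successful Devices).** *For all $\alpha>2$, $m>0$, $M\ge1$ and $\theta>0$:*

*(i) $\mathsf P(K\ge1)\ge\bar K/(1+4\bar K)$;*

*(ii) $\mathsf P(K\le y)\le256\,y/\bar K$ for $y\ge1$;*

*(iii) $\mathsf P(K=0)\le e^{-\bar K/200}$.*

*Proof.* See Appendix C. ∎

The rates below are expressed through

$$\mathcal R(N)=\frac{L\Delta}{N}+\min\Big\{L\Delta,\sqrt{\frac{L\Delta\sigma^2}{N(1+\bar K)}}\Big\}.$$

### A. Spatial Convergence Analysis with Low Mobility

**Theorem 2 (Spatial Convergence with Low Mobility).** *With low mobility, $\mathcal E^\star\asymp\mathcal R(N)$ for all $N\ge1$ and all network parameters.*

*Proof.* See Appendix D. ∎

Jensen's inequality gives $\phi(\bar K)\ge1/(1+\bar K)$, so $\mathcal R(N)$ is at most (1) by the arithmetic–geometric mean inequality. The ratio of (1) to $\mathcal R(N)$ is at least $\min\{\sqrt N,\sqrt{\bar K/\rho}\}$. The lower bound also shows that no algorithm makes the noise term decay exponentially in $\bar K$, as the discussion after [1, Theorem 1] suggests it does.

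**Remark 2 (Effect of Dependent Decoding).** The Poisson approximation can be too optimistic by an unbounded factor. Fix $\alpha$, take $M=1$ and $m\ge\Lambda$, and let $\theta\to0$, so that $\bar K\asymp\Lambda\to\infty$. A device $i\ge2$ must overcome the interference of device 1. Hence

$$\mathsf E[\max\{K,1\}\mid t_1]\le1+\int_0^\infty\frac{dt}{1+\theta(t/t_1)^\gamma}=1+c_\gamma^2\Lambda t_1 .$$

Apply Jensen's inequality, integrate over $t_1\le1$, and subtract $\mathsf P(K=0)$ using Lemma 2(iii). This shows that $\mathsf E_+[1/K]$ is at least of order $(\log\bar K)/\bar K$, whereas $\phi(\bar K)\sim1/\bar K$.

Now take $F(w)=Lw^2/2$ with additive noise of variance $\sigma^2$, so that $\Delta$ can be arbitrarily small. For SGD with the step $1/(L\sqrt N)$ of [1], the mean squared gradient given $K$ obeys $v_{n+1}=(1-N^{-1/2})^2v_n+\sigma^2/(NK)$ with $v_1=0$. Its spatial error is thus $(1+o(1))\,\sigma^2\mathsf E_+[1/K]/(2\sqrt N)$ as $N\to\infty$. This exceeds (1) when $\theta$ and $\Delta$ are small.

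**Remark 3 (Learning Latency).** For $\varepsilon\le cL\Delta$, Theorem 2 shows that the least number of rounds giving spatial error $\varepsilon$ is of order

$$\frac{L\Delta}{\varepsilon}+\frac{L\Delta\sigma^2}{(1+\bar K)\varepsilon^2}.$$

The per-round latency is that of [1], since the transmission scheme is unchanged. The number of rounds falls in proportion to $1/(1+\bar K)$ until $\bar K$ reaches order $\sigma^2/\varepsilon$. The guarantee from (1) stops improving at order $\sigma^2/(L\Delta)$.

### B. Spatial Convergence Analysis with Arbitrary Mobility

**Theorem 3 (Spatial Convergence with Arbitrary Mobility).** *The following hold for all $N\ge1$ and all network parameters.*

*(i) For every mobility model,*

$$c\,\mathcal R(N)\le\mathcal E^\star\le C\big(\mathcal R(N)+L\Delta\,e^{-\bar K/200}\big).$$

*In particular, $\mathcal E^\star\asymp\mathcal R(N)$ whenever $\bar K\ge200\log N$.*

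*(ii) With high mobility, $\mathcal E^\star\asymp\mathcal R(1+N\min\{1,\bar K\})$.*

*Proof.* See Appendix D. ∎

Part (i) needs no mixing or Markov assumption. Once $\bar K\ge200\log N$, temporal correlation of positions, fading and hopping changes the optimal error by at most a constant factor.

### C. Spatial Convergence Analysis with Fixed Positions

For bounded $\bar K$, temporal dependence can change the rate. Let $h(x)=\theta/(\theta+x^\gamma)$ and

$$\Psi(s)=\int_1^\infty\big[(1-h(x)/M)^{-s}-1\big]\,dx .$$

This function increases continuously from $0$ to $\infty$ on $[0,\infty)$. Let $\nu$ be the solution of $\Psi(\nu)=1$. For $M=1$, the same integral governs the moments of the SIR meta distribution [13]. In that case $\nu>1$ is the condition $\theta<\alpha/2-1$ for a finite mean local delay. Phase transitions of local delay go back to [14].

**Theorem 4 (Spatial Convergence with Fixed Positions).** *Consider fixed positions.*

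*(i) If $\nu\ge\nu_0>1$, then $\mathcal E^\star\asymp\mathcal R(N)$ for all $N$ and $m$, with constants depending only on $\nu_0$.*

*(ii) Fix $\alpha,M,\theta,\rho$. For all sufficiently large $N$ and all $m\ge(\nu+1)\log N$,*

$$\frac{\mathcal E^\star}{L\Delta}\asymp\begin{cases}N^{-1/2},&\nu>1/2,\\ \sqrt{(\log N)/N},&\nu=1/2,\\ N^{-\nu},&\nu<1/2,\end{cases}$$

*with constants depending only on $\alpha,M,\theta,\rho$. The upper bounds hold for every $m$.*

*Proof.* See Appendix E. ∎

**Remark 4 (Critical SIR Threshold).** For $M=1$ and $\alpha=4$, we have $\Psi(1/2)=1-\sqrt{1+\theta}+\sqrt\theta\,\operatorname{arsinh}\sqrt\theta$. So $\nu=1/2$ at $\theta=\sinh^2z\approx2.28$, where $z\tanh z=1$. At this threshold, (9) below shows that $\mathsf E_+\min\{1,\sqrt{\rho/W}\}$ is at least of order $(\log N)/\sqrt N$. The optimal spatial error is therefore smaller than the average of the fixed-budget rates by a factor of order at least $\sqrt{\log N}$.

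## V. Concluding Remarks

The minimax spatial error of digital FEEL is determined, up to universal constants, by the law of the upload counts through $\omega$. In the Poisson network, $\bar K$ alone describes the effect of that law under low mobility, under high mobility, and under any mobility model with $\bar K\ge200\log N$. The constants have not been optimized, and the lower bounds use a large model dimension. Analog transmission, reuse of finite local datasets and multiple local steps are not covered.

## Appendix A: Proof of Theorem 1

### 1. Upper bound

Fix a schedule of value $\eta$. Given $U$, $J$ and the network, the iterates that are computed follow minibatch SGD with batch sizes $\lceil b_i\rceil$. Their law does not depend on the conditioning. Put $d_i=\mathsf E\|\nabla F(x_i)\|^2$ for this sequence, which stops at the first $i$ with $b_i=\infty$, if there is one. Smoothness gives

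$$d_i\le2L\,\mathsf E[F(x_i)-F(x_{i+1})]+\sigma^2/b_i,\qquad d_i\le2L\,\mathsf E[F(x_i)-\inf F].$$

Use the second inequality for the last term of a partial sum and the first for the other terms. This yields $\sum_id_i\le2L\Delta+\sigma^2/\rho=3L\Delta$.

Let $H$ be the epoch containing $J$. Each of the first $j$ epochs contributes less than 2 to $\Pi(b_{2j})$: its closing round contributes at most 1, and its other rounds together less than 1. Thus

$$\mathsf P_+(H\le j)\le\mathsf P_+(\Pi(b_{2j})<2j)\le2j\eta .$$

The variable $U$ is independent of $H$. Given $H$, the event $\lceil UH\rceil=i$ has probability at most $2/H$, and it requires $i\le H<2i$. Therefore

$$\mathsf P_+(\lceil UH\rceil=i)\le\frac2i\,\mathsf P_+(H\le2i)\le8\eta .$$

It follows that $\mathcal E=\sum_id_i\,\mathsf P_+(\lceil UH\rceil=i)\le24L\Delta\eta$.

### 2. A task that is hard at many accuracies

Let $\epsilon_1\ge\cdots\ge\epsilon_T>0=\epsilon_{T+1}$ with $\sum_l\epsilon_l\le L\Delta$. For $l\le T$, put $p_l=\min\{1,\epsilon_l/\sigma^2\}$. Take the seeds uniform on $[0,1]$, and define a depth process with $D_1=0$. Set $D_{n+1}=D_n+1$ if $D_n<T$ and some upload of round $n$ has $\xi\le p_{D_n+1}$. Otherwise set $D_{n+1}=D_n$. We claim that

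$$\mathcal E^\star\ge c\,\mathsf E_+[\epsilon_{D_J+1}].\tag{3}$$

The construction adapts the chain of [7] and the Bernoulli masking of [8]. Here each link has its own scale, and links are hidden in random coordinates.

*The loss.* Fix smooth bounded functions $\psi,\varphi,\chi\ge0$ with bounded first and second derivatives, such that:

- $\psi$ is nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$;
- $\varphi$ is nondecreasing, with $\varphi'\ge2$ on $[-1,1]$;
- $\chi$ equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

Split $S=Ts$ coordinates into $T$ blocks of size $s$. Choose $v_l$ uniformly from block $l$, independently over $l$. Put $y_l=w_{v_l}$, $a_l=\sqrt{\epsilon_l}$ and $A^2=\sum_la_l^2$, and define

$$f_l(w)=a_l^2\,\psi(y_{l-1}/a_{l-1})\,\varphi(y_l/a_l),\qquad f=\sum_{l=1}^Tf_l,$$

where the factor $\psi$ is replaced by 1 for $l=1$.

Since $a_l\le a_{l-1}$, we have $0\le f_l\le Ca_l^2$, $\|\nabla f_l\|\le Ca_l$ and $\|\nabla^2f_l\|\le C$. Each coordinate occurs in at most two terms, so $f\le CA^2$, $\|\nabla f\|\le CA$ and $\|\nabla^2f\|\le C$. The cutoff $\chi_r(w)=\chi(\|w\|/r)$ has gradient norm at most $C/r$ and Hessian norm at most $C/r^2$. Hence there is a universal $C_0$ such that, for all $r\ge A$,

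$$\chi_rf\le C_0A^2,\quad\|\nabla(\chi_rf)\|\le C_0A,\quad\|\nabla(\chi_rf_l)\|\le C_0a_l,\quad\|\nabla^2(\chi_rf)\|\le C_0-1 .$$

Take $r=(C_0+1)A$ and $\tilde F(w)=\|w\|^2/2-\chi_r(w)f(w)$. For $0\le d<T$,

$$\|\nabla\tilde F(w)\|\ge a_{d+1}\quad\text{if }\|w\|\ge r\text{ or }y_{d+1}\le a_{d+1}/2.\tag{4}$$

Indeed, if $\|w\|\ge r$, the norm is at least $r-C_0A=A$. Otherwise $\chi_r=1$ near $w$. Let $l\le d+1$ be the first index with $y_l<a_l$. The factor $\psi$ in $f_l$ equals 1, and $f_{l+1}$ (if present) is nondecreasing in $y_l$. So

$$\partial\tilde F/\partial y_l\le y_l-a_l\varphi'(y_l/a_l)\le-a_l,$$

as one checks separately for $y_l\le-a_l$ and for $|y_l|<a_l$.

*The estimator.* Put $j(w)=1+\max\{l:y_l>a_l/2\}$, with the conventions $\max\emptyset=0$, $f_{T+1}=0$ and $p_{T+1}=1$. Writing $j=j(w)$, define

$$\tilde g(w,\xi)=w-\sum_{l<j}\nabla(\chi_rf_l)(w)-\frac{\mathbf 1\{\xi\le p_j\}}{p_j}\nabla(\chi_rf_j)(w).$$

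For $l>j$, both $f_l$ and $\nabla f_l$ vanish at $w$. So $\tilde g$ is unbiased, with variance at most $C_0^2\epsilon_j(1-p_j)/p_j\le C_0^2\sigma^2$. The pair $F(w)=\tilde F(Lw)/(C_0L)$, $g(w,\xi)=\tilde g(Lw,\xi)/C_0$ then satisfies Assumptions 1–3. This rescaling divides gradients by $C_0$, so it suffices to work with $(\tilde F,\tilde g)$.

*Hiding the coordinates.* Fix the network, $J$, the seeds and the randomness of the algorithm. This fixes every $D_n$. Consider a modified run in which round $n$ uses $1+\max\{l\le D_n:y_l>a_l/2\}$ in place of $j(w)$. Its replies in round $n$ depend only on $w^{(n)}$ and $v_1,\dots,v_{D_{n+1}}$. By induction, its model $w^{(n)}$ depends only on $v_1,\dots,v_{D_n}$.

A vector of norm less than $2r$ has at most $16r^2/a_T^2$ coordinates above $a_T/2$. Choose $s\ge32NTr^2/a_T^2$. By a union bound, with probability at least $1/2$ over $(v_l)$, every round of the modified run satisfies

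$$\|w^{(n)}\|\ge2r\qquad\text{or}\qquad y_l\le a_l/2\ \text{ for all }l>D_n .$$

In the first case, the true and modified estimators both return $w^{(n)}$. In the second, they use the same index. So the two runs coincide on this event, and (4) gives $\|\nabla\tilde F(w^{(J)})\|^2\ge\epsilon_{D_J+1}$. Averaging, and then choosing the worst $(v_l)$ for the given algorithm, proves (3).

### 3. Choice of scales

Fix $0<\eta<\omega$. It remains to find scales with $\mathsf E_+[\epsilon_{D_J+1}]\ge\eta L\Delta/16$.

Suppose first that $\mathsf P_+(\Pi(1)<j)>\eta j$ for some $j$. Take $T=j$ and $\epsilon_l=L\Delta/j$. Since $D_J\le\Pi(1)$, we get $\mathsf E_+[\epsilon_{D_J+1}]\ge\eta L\Delta$.

Otherwise, define

$$\hat b_j=\sup\{b:\mathsf P_+(\Pi(b)<j)\le\eta j\}\in[1,\infty],\qquad b_j=\min_{i\ge j}\hat b_i .$$

The function $\Pi$ is continuous and nonincreasing on $(0,\infty]$, with $\Pi(\infty)=0$. So the supremum is attained, and $\hat b_j$ is finite exactly when $\eta j<1$. For such $j$, letting $b\downarrow\hat b_j$ gives

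$$\mathsf P_+(\Pi(\hat b_j)\le j)\ge\eta j.\tag{5}$$

The sequence $(b_j)$ is nondecreasing, and $\mathsf P_+(\Pi(b_j)<j)\le\eta j$ for all $j$. As $\eta<\omega$, it is not a schedule. Hence $\Sigma:=\sum_j1/b_j>1/\rho$. Use four links for each finite $b_j$, with

$$\epsilon_l=\frac{L\Delta}{4\Sigma\,b_{\lceil l/4\rceil}}.$$

Then $\sum_l\epsilon_l=L\Delta$ and $p_l\le1/b_{\lceil l/4\rceil}$.

Suppose $\epsilon_l>\epsilon_{l+1}$. Then $l=4j$ with $b_j<b_{j+1}$. Put $i=\lceil j/2\rceil$. We have $b_i=\hat b_{i'}$ for some $i'\ge i$. Moreover $i'\le j$, because $\hat b_{i'}\ge b_{j+1}>b_i$ for $i'>j$. By (5),

$$\mathsf P_+(\Pi(b_i)\le j)\ge\eta i'\ge\eta j/2 .$$

To reach depth $4j$, the process must pass at least $4(j-i+1)\ge2j$ links whose probabilities are at most $1/b_i$. Given the network and $J$, round $n$ passes such a link with probability at most $\min\{1,K^{(n)}/b_i\}$. The expected number passed before $J$ is thus at most $\Pi(b_i)$. By Markov's inequality, $D_J<4j$ has conditional probability at least $1/2$ when $\Pi(b_i)\le j$. Hence $\mathsf P_+(D_J<l)\ge\eta l/16$, and

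$$\mathsf E_+[\epsilon_{D_J+1}]=\sum_l(\epsilon_l-\epsilon_{l+1})\,\mathsf P_+(D_J<l)\ge\frac\eta{16}\sum_l\epsilon_l=\frac{\eta L\Delta}{16}.$$

Apply (3) and let $\eta\uparrow\omega$. ∎

## Appendix B: Proof of Lemma 1

We use the identity

$$\sum_j\frac1{b_j}=\int_0^\infty\Big(\sum_jj\,\mathbf 1\{jb_j\le x\}\Big)\frac{dx}{x^2}.\tag{6}$$

For $y\ge0$, the positive integers less than $y$ sum to at least $(y^2-1)/4$. Those not exceeding $y$ sum to at most $y^2$.

(i) Take a schedule of value $\eta$. If $J$ is the first effective round, then $\Pi(b_1)=0$. So $\eta\ge\mathsf E_+[1/N_{\rm e}]$.

Since $\Pi(b)\le W/b$, we also have $\mathsf P_+(W<jb_j)\le\eta j$. Thus $j<\mathsf P_+(W\le x)/\eta$ implies $jb_j\le x$. By (6),

$$\frac1\rho\ge\frac14\int_\rho^\infty\Big(\frac{\mathsf P_+(W\le x)^2}{\eta^2}-1\Big)\frac{dx}{x^2}=\frac1{4\rho}\Big(\frac{\Omega(W)^2}{\eta^2}-1\Big).$$

Hence $\Omega(W)\le\sqrt5\,\eta$.

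(ii) The function $Q=Q_Z$ is continuous and concave, with $Q(0)=0$ and limit 1 at infinity. It is strictly increasing while below 1. Put $\eta^2=\rho\int_\rho^\infty Q(x)^2x^{-2}dx$, so that $\eta\ge Q(\rho)$.

Hardy's inequality [15] states that $\int_0^\infty\big(\int_x^\infty f(y)\,dy/y\big)^2dx\le4\int_0^\infty f^2$ for $f\ge0$. Apply it to $f(y)=\mathsf P(Z\le y)\mathbf 1\{y\ge\rho\}/y$. Since $Q(x)/x=\int_x^\infty\mathsf P(Z\le y)y^{-2}dy$, we get $\eta\le2\Omega(Z)$.

For $j<1/\eta$, define $z_j$ by $Q(z_j)=\eta j$, and set $b_j=z_j/j=\eta z_j/Q(z_j)$. Set the other $b_j$ to $\infty$. Concavity makes $(b_j)$ nondecreasing, and every $z_j$ is at least $\rho$. By (6),

$$\sum_j\frac1{b_j}\le\int_\rho^\infty\frac{Q(x)^2}{\eta^2x^2}\,dx=\frac1\rho .$$

So this is a schedule. Its value is at most $a+A\eta$, by the hypothesis for $j<1/\eta$ and by $1/j\le\eta$ otherwise.

(iii) Condition on $\mathcal C$ and $\mathcal J$. The counts in effective rounds are then i.i.d., and each term $\min\{1,K^{(n)}/b\}$ has mean at least $\frac12\min\{1,k/b\}$. Let $\tau$ count the effective rounds before which the sum of these terms is less than $j$. Together, those rounds contribute less than $j+1\le2j$. Whether a round is counted depends only on earlier rounds, so the conditional mean of $\tau$ is at most $4j(1+b/k)$.

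The conditional probability of $\Pi(b)<j$ equals this mean divided by $N_{\rm e}$. It is therefore at most

$$\frac{4j}{N_{\rm e}}+4\min\Big\{1,\frac{jb}{kN_{\rm e}}\Big\}.$$

Take expectations and apply (ii). ∎

## Appendix C: Proof of Lemma 2

The Mecke equation [16, Ch. 4] states that a PPP $\Xi$ with intensity $\mu$ satisfies $\mathsf E\sum_{x\in\Xi}f(x,\Xi)=\int\mathsf Ef(x,\Xi\cup\{x\})\,\mu(dx)$ for $f\ge0$. The analogous identity holds for pairs of distinct points. We apply it to the devices, marked by their fading and sub-carrier.

Let $I_s$ be the total received power on sub-carrier $s$, and put

$$Y_s=\int_0^me^{-\theta t^\gamma I_s}\,dt,\qquad Y=\frac1M\sum_{s=1}^MY_s .$$

Thus $Y$ is the intensity of the set of marked in-cell points that would succeed if added to the network. The Laplace functional of the PPP gives $\mathsf Ee^{-\theta t^\gamma I_s}=e^{-t/\Lambda}$. In particular, $\mathsf EK=\mathsf EY=\bar K$.

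(i) If two added devices both succeed, each would succeed when added alone. So

$$\mathsf E[K(K-1)]\le\mathsf EY^2\le\mathsf EY_1^2=\int_0^m\!\!\int_0^me^{-(t^\gamma+u^\gamma)^{1/\gamma}/\Lambda}\,dt\,du\le\Big(\int_0^me^{-t/(2\Lambda)}dt\Big)^2\le4\bar K^2 .$$

Now use $\mathsf P(K\ge1)\ge\bar K^2/\mathsf EK^2$.

(ii) If $0<4u\le m$, then $Y_1\ge4u\,e^{-\theta(4u)^\gamma I_1}$. Markov's inequality, applied to $1-e^{-\theta(4u)^\gamma I_1}$, gives

$$\mathsf P(Y_1\le2u)\le2(1-e^{-4u/\Lambda})\le8u/\bar K .$$

The resulting bound is trivial if $4u>m$. The event $Y\le u$ forces at least half of the $Y_s$ to be at most $2u$. Hence $\mathsf P(Y\le u)\le16u/\bar K$.

Adding a device raises $K$ by at most one. So for $y\ge0$, the Mecke equation gives

$$\mathsf E[Y\mathbf 1\{K\le y\}]\le\mathsf E[K\mathbf 1\{K\le y+1\}]\le(y+1)\,\mathsf P(K\le y+1).$$

Splitting according to whether $Y\le4(y+1)$ yields

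$$\mathsf P(K\le y)\le\frac{64(y+1)}{\bar K}+\frac14\,\mathsf P(K\le y+1).$$

Let $B=\sup_{y\ge0}\mathsf P(K\le y)/(y+1)\le1$. Then $B\le64/\bar K+B/2$, so $B\le128/\bar K$. This proves (ii).

(iii) The sub-carriers are independent, and each is a rescaled copy of the $M=1$ model with mean $\bar K/M$. So we may assume $M=1$. If $\bar K\le44$, part (i) gives $\mathsf P(K=0)\le e^{-\bar K/177}$.

Let $\bar K>44$. The sine formula gives $c_\gamma\ge\max\{1,1/(\gamma-1)\}$. Since $\theta^{-1/\gamma}=c_\gamma\Lambda\ge c_\gamma\bar K>1$, we have $1/\theta\ge c_\gamma\bar K$.

The points $s_i=t_iG_i^{-1/\gamma}$ of the in-cell devices form a PPP with intensity at most $\mathsf EG_1^{1/\gamma}\le1$. Let $s_*$ be its smallest point, or $\infty$ if it is empty. Counting the devices with $t_i\le\bar K/8$ and $G_i\ge1$ shows that $\mathsf P(s_*>\bar K/8)\le e^{-\bar K/(8e)}$.

Given $s_*=s\le\bar K/8$, the reciprocal SIR of this device is

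$$\sum_{s_i>s}(s/s_i)^\gamma+\sum_{t_i>m}G_i(s/t_i)^\gamma .$$

Both sums are over independent PPPs. The logarithm of the moment generating function at 1 is at most

$$\int_s^\infty\big(e^{(s/x)^\gamma}-1\big)dx+\int_m^\infty\frac{(s/t)^\gamma}{1-(s/t)^\gamma}\,dt\le\frac{4s}{\gamma-1}\le\frac{c_\gamma\bar K}2 .$$

By Chernoff's bound, the device fails with probability at most $e^{c_\gamma\bar K/2-1/\theta}\le e^{-\bar K/2}$. Altogether, $\mathsf P(K=0)\le2e^{-\bar K/22}\le e^{-\bar K/44}$. ∎

## Appendix D: Proof of Theorems 2 and 3

By Theorem 1, it suffices to estimate $\omega$. We use two consequences of (2).

(a) By Jensen's inequality, $\Omega(Z)^2\ge\rho/(\rho+2\mathsf EZ)$.

(b) If $s>1/2$ and $\mathsf P(Z\le x)\le A(x/z)^s$ for all $x>0$, then $\Omega(Z)^2\le\min\{1,C_{A,s}\,\rho/z\}$. To see this, split the integral at $x=z$.

*Lower bound for every mobility model.* We have $\mathsf E_+[1/N_{\rm e}]\ge1/N$. Since $\mathsf P(N_{\rm e}\ge1)\ge\mathsf P(K\ge1)$, Lemma 2(i) gives $\mathsf E_+W\le N(1+4\bar K)$. Lemma 1(i) and (a) then give $\mathcal E^\star\ge c\,\mathcal R(N)$.

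*Low mobility.* For any conditionally i.i.d. mobility model, the integer $k$ of Lemma 1(iii) satisfies

$$\mathsf P_+(k\le y)\le\frac{Cy}{1+\bar K},\qquad y>0.\tag{7}$$

This is immediate if $y<1$ or $\bar K<1$. Otherwise $\mathsf P(N_{\rm e}\ge1)\ge1/5$, and $k\le y$ implies $\mathsf P(K^{(1)}\le y\mid\mathcal C)>1/2$. Markov's inequality bounds the left side of (7) by $10\,\mathsf P(K\le y)$, and Lemma 2(ii) applies.

With low mobility, $N_{\rm e}=N$ under $\mathsf P_+$. Lemma 1(iii), (7) and (b) give $\mathcal E^\star\le C\mathcal R(N)$. This proves Theorem 2.

*Arbitrary mobility.* If $\bar K<1$, the upper bound follows from $\omega\le1$. Let $\bar K\ge1$, and put $p_0=\mathsf P(K=0)$ and $\Pi_n(b)=\sum_{l\le n}\min\{1,K^{(l)}/b\}$.

If $n\ge2j$ and $\Pi_n(b)<j$, then more than half of the first $n$ counts are less than $2jb/n$. By Markov's inequality and Lemma 2(ii),

$$\mathsf P(\Pi_n(b)<j)\le2p_0+2\min\Big\{1,\frac{512jb}{n\bar K}\Big\}\le2p_0+C\Big(\frac{jb}{n\bar K}\Big)^{3/4}.$$

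Markov's inequality also gives $\mathsf P(N_{\rm e}<N/2)\le2p_0$. When $N_{\rm e}\ge N/2$, each value of $J$ has conditional probability at most $2/N$. Therefore

$$\mathsf P_+(\Pi(b)<j)\le5\Big(2p_0+\frac2N\sum_{n=0}^{N-1}\mathsf P(\Pi_n(b)<j)\Big)\le30p_0+\frac{20j}N+C\Big(\frac{jb}{N\bar K}\Big)^{3/4}.$$

As the left side is at most 1, the last power may be capped at 1. Let $Z$ have distribution function $\min\{1,x/(N\bar K)\}^{3/4}$, which is at most $Q_Z(x)$. Apply Lemma 1(ii) with $a=30p_0+20/N$, followed by (b) and Lemma 2(iii). This proves Theorem 3(i).

*High mobility.* Here $\mathcal C$ is trivial and $k$ is deterministic, so (7) gives $k\ge c(1+\bar K)$. The variable $N_{\rm e}$ is binomial with parameter $q=\mathsf P(K\ge1)\asymp\min\{1,\bar K\}$. Conditioning on the first effective round gives $\mathsf E_+N_{\rm e}\le1+Nq$. Also,

$$\mathsf E_+[1/N_{\rm e}]\le2\,\mathsf E[1/(N_{\rm e}+1)]\le2/(Nq).$$

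Together with Jensen's inequality, these bounds give $\mathsf E_+[1/N_{\rm e}]\asymp1/(1+Nq)$. Finally,

$$\mathsf E_+W=\frac{\bar K}q\,\mathsf E_+N_{\rm e}\le(1+4\bar K)(1+Nq),\qquad\Omega(kN_{\rm e})^2\le\min\Big\{1,\frac\rho k\,\mathsf E_+[1/N_{\rm e}]\Big\}.$$

Lemma 1(i), Lemma 1(iii) and (a) now prove Theorem 3(ii). ∎

## Appendix E: Proof of Theorem 4

The counts are i.i.d. given $\mathcal C=\Phi$. Put $\ell(x)=-\log(1-h(x)/M)$, a decreasing function. Given $\Phi$, device $i$ meets the SIR threshold with probability

$$P_i=\exp\Big(-\sum_{j\ne i}\ell(t_j/t_i)\Big).$$

### 1. The nearest device

We use the Lundberg martingale argument from ruin theory [17]. Given $t_1=t$, the points $x_j=t_j/t_1$, $j\ge2$, form a PPP of rate $t$ on $(1,\infty)$. So $(t_1,-\log P_1)$ has the law of $(t_1,X(t_1))$, where $X$ is an independent subordinator. Its jumps are at most $\ell(1)$, and $\mathsf Ee^{sX(t)}=e^{t\Psi(s)}$.

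For $0<u\le1$, let $\tau$ be the first time that $X\ge\log(1/u)$. Since $t_1$ is a unit exponential, $\mathsf P(P_1\le u)=\mathsf Ee^{-\tau}$. The martingale $e^{\nu X(t)-t}$ is bounded up to $\tau$, so $\mathsf Ee^{\nu X(\tau)-\tau}=1$. The overshoot is at most $\ell(1)$. With $\beta=e^{\nu\ell(1)}$, we obtain

$$u^\nu/\beta\le\mathsf P(P_1\le u)\le u^\nu.\tag{8}$$

### 2. Upper bounds

On $\{t_1\le m\}$, the variable $N_{\rm e}$ dominates a binomial with parameters $N$ and $P_1$. Conditioning on $t_1\le m$ makes $P_1$ stochastically larger, because $X$ is nondecreasing. Also $\{N_{\rm e}\ge1\}\subset\{t_1\le m\}$. So for $x\ge1$ and $0<s\le\nu$,

$$\mathsf P_+(N_{\rm e}\le x)\le\mathsf P(N_{\rm e}\le x\mid t_1\le m)\le e\,\mathsf Ee^{-NP_1/(2x)}\le e\,\Gamma(s+1)(2x/N)^s .$$

The second inequality is Markov's inequality for $e^{-N_{\rm e}/x}$, with $1-e^{-1/x}\ge1/(2x)$. The third uses (8).

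For (i), take $s=\nu_0$. Then $\mathsf E_+[1/N_{\rm e}]=\int_1^\infty\mathsf P_+(N_{\rm e}\le x)x^{-2}dx\le C_{\nu_0}/N$. Put $s'=\nu_0/(1+\nu_0)>1/2$. By (7),

$$\mathsf P_+\big(kN_{\rm e}\le uN(1+\bar K)\big)\le\mathsf P_+\big(k\le u^{s'}(1+\bar K)\big)+\mathsf P_+\big(N_{\rm e}\le u^{1-s'}N\big)\le C_{\nu_0}u^{s'}.$$

Lemma 1(iii) and fact (b) of Appendix D give the upper bound in (i). The lower bound was proved in Appendix D.

From here on, constants may depend on $\alpha,M,\theta,\rho$. Put

$$I_N=\int_1^\infty\min\{1,x/N\}^{2\nu}\,\frac{dx}{x^2}.$$

For $N\ge2$, this is of order $1/N$, $(\log N)/N$ or $N^{-2\nu}$ in the three cases of (ii). Taking $s=\nu$ above gives $\Omega(kN_{\rm e})^2\le\Omega(N_{\rm e})^2\le CI_N$. By the Cauchy–Schwarz inequality, it also gives $\mathsf E_+[1/N_{\rm e}]\le C\sqrt{I_N}$. Lemma 1(iii) yields the upper bounds in (ii).

### 3. Lower bounds in (ii)

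Let $\kappa=\sum_{i\ge1}P_i$, so that $\mathsf E[W\mid\Phi]\le N\kappa$. We first show that the lower tail of $\kappa$ has the same order as that of $P_1$.

Condition on $t_1=t$. For $z>1$, define

$$V_z=\exp\Big(-\sum_{j\ge2}[\ell(x_j/z)-\ell(x_j)]\Big).$$

For $i\ge2$, the ratio $P_i/P_1$ is at most $V_{x_i}$ computed without the point $x_i$. Put $h_1=\int_1^\infty h(x)\,dx$. Since $1-e^{-[\ell(x/z)-\ell(x)]}\ge[h(x/z)-h(x)]/M$, the Laplace functional gives

$$\mathsf E[V_z\mid t_1=t]\le e^{-t(z-1)h_1/M}.$$

Adding points decreases $V_z$ and increases the indicator of $\{P_1\le u'\}$ for any $u'$. By the Harris–FKG inequality [16, Ch. 20], a bounded increasing function and a bounded decreasing function of a PPP have nonpositive covariance. Removing one point multiplies $P_1$ by at most $e^{\ell(1)}$. The Mecke equation therefore gives

$$\begin{aligned}\mathsf E\big[(\kappa/P_1-1)\mathbf 1\{P_1\le u\}\mid t_1=t\big]&\le t\int_1^\infty\mathsf E\big[V_z\mathbf 1\{P_1\le ue^{\ell(1)}\}\mid t_1=t\big]\,dz\\&\le\frac M{h_1}\,\mathsf P\big(P_1\le ue^{\ell(1)}\mid t_1=t\big).\end{aligned}$$

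After averaging over $t_1$, the right side is at most $M\beta u^\nu/h_1$. Put $B=1+2M\beta^2/h_1$. Markov's inequality gives $\mathsf P(P_1\le u,\ \kappa>BP_1)\le u^\nu/(2\beta)$. By (8), $\mathsf P(\kappa\le Bu)\ge u^\nu/(2\beta)$. So there is $c_1\in(0,1)$ with $\mathsf P(\kappa\le u)\ge3c_1u^\nu$ for $0<u\le1$.

Put $\zeta=c_1^{1/\nu}$. Let $N\ge1/c_1$, $m\ge(\nu+1)\log N$ and $1/N\le u\le1$. Both $\mathsf P(P_1\le\zeta u)$ and $\mathsf P(t_1>m)=e^{-m}$ are at most $c_1u^\nu$. Thus the event

$$\{t_1\le m,\quad P_1>\zeta u,\quad\kappa\le u\}$$

has probability at least $c_1u^\nu$. On this event,

$$\mathsf P(W\ge1\mid\Phi)\ge1-e^{-\zeta}\ge\zeta/2,\qquad\mathsf P(W>4Nu/\zeta\mid\Phi)\le\zeta/4 .$$

Taking $x=4Nu/\zeta$, we obtain

$$\mathsf P_+(W\le x)\ge\mathsf P(1\le W\le x)\ge c\,(x/N)^\nu,\qquad4/\zeta\le x\le N.\tag{9}$$

By (2), $\Omega(W)^2\ge c\int_{\max\{\rho,4/\zeta\}}^N(x/N)^{2\nu}x^{-2}dx$, which is at least $cI_N$ for large $N$. Lemma 1(i) and Theorem 1 complete the proof. ∎

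## References

[1] Z. Lin, X. Li, V. K. N. Lau, Y. Gong, and K. Huang, "Deploying federated learning in large-scale cellular networks: Spatial convergence analysis," arXiv:2103.06056, 2021.

[2] H. H. Yang, Z. Liu, T. Q. S. Quek, and H. V. Poor, "Scheduling policies for federated learning in wireless networks," *IEEE Trans. Commun.*, vol. 68, no. 1, 2020.

[3] M. Salehi and E. Hossain, "Federated learning in unreliable and resource-constrained cellular wireless networks," arXiv:2012.05137, 2020.

[4] A. Salama et al., "Decentralized federated learning on the edge over wireless mesh networks," arXiv:2311.01186, 2023.

[5] B. Błaszczyszyn and H. P. Keeler, "Studying the SINR process of the typical user in Poisson networks by using its factorial moment measures," arXiv:1401.4005, 2014.

[6] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, vol. 23, no. 4, 2013.

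[7] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[8] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, vol. 199, 2023.

[9] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," arXiv:2305.12387, 2023.

[10] A. Tyurin, "Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics," arXiv:2408.04929, 2024.

[11] H. Luo and R. E. Schapire, "Towards minimax online learning with unknown time horizon," in *Proc. ICML*, 2014.

[12] O. Hinder and Y. Jiang, "Asymptotic lower bounds for continuous optimization," arXiv:2609.34303, 2026.

[13] M. Haenggi, "The meta distribution of the SIR in Poisson bipolar and cellular networks," *IEEE Trans. Wireless Commun.*, vol. 15, no. 4, 2016.

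[14] F. Baccelli and B. Błaszczyszyn, "A new phase transition for local delays in MANETs," in *Proc. IEEE INFOCOM*, 2010.

[15] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.

[16] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[17] S. Asmussen and H. Albrecher, *Ruin Probabilities*, 2nd ed. World Scientific, 2010.
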